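# Sharp lower bounds for data-driven model selection in causal time series with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet, Kare and Kengne proved that, in a finite family of affine causal models containing the true one, criteria such as BIC have the risk of the true model up to $o(1/n)$. We determine how far an arbitrary selection rule can improve on this. We assume Gaussian noise, a smooth identifiable parametrization, an interior true parameter, geometrically decaying memory and a contraction condition for a high moment. The ideal model, whose fit has the smallest loss, differs from the true model with probability $(a_{id}+o(1))n^{-1/2}$ and gains $(b_{id}+o(1))n^{-5/2}$ in risk. For almost every parameter, and in the sense of upper limits, no rule misses the ideal model with probability below $a_*n^{-1/2}$ or gains more than $b_*n^{-5/2}$. The constants are explicit, and each bound is attained by a data-driven rule. Under a non-degeneracy condition, $a_*>0$ and $b_*<b_{id}$. For autoregressions whose true order $p$ is below the largest candidate order, the constants depend only on $p$, and $b_*>0$ exactly when $p$ is odd.

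## 1. Introduction

Consider a trajectory $(X_1,\dots,X_n)$ of an affine causal process
$$X_t=M_\theta\big((X_{t-k})_{k\ge1}\big)\,\xi_t+f_\theta\big((X_{t-k})_{k\ge1}\big),\qquad t\in\mathbb Z, \tag{1.1}$$
and a finite family $\mathcal M$ of models containing the true model $m^*$. Each model $m$ gives a quasi-maximum likelihood estimator (QMLE) $\widehat\theta_m$, with loss $\ell(\widehat\theta_m,\theta)$. Bardet, Kare and Kengne [1] take as their target the *ideal model* $\widehat m_{id}$, which minimizes this loss. Their Theorem 4.3 shows that consistent criteria such as BIC satisfy
$$\mathbb E\,\ell(\widehat\theta_{\widehat m},\theta)\le\min_{m\in\mathcal M}\mathbb E\,\ell(\widehat\theta_m,\theta)+o(1/n),\tag{1.2}$$
and their Proposition 2 shows that the minimum is eventually reached at $m^*$. Their lower bound concerns only penalties of the form $g(m)/n$.

One might expect that the best a rule can do is to return $m^*$, so that the best remainder in (1.2) is zero. We show that the best remainder can be negative, and we compute it. We work with Gaussian noise, smooth identifiable models, an interior parameter, geometric memory and a high-moment contraction condition (Assumptions H0–H3). In this setting:

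1. We find how often the ideal model differs from $m^*$, and how much it gains.
2. We prove lower bounds for all selection rules, at almost every parameter. The best remainder in (1.2) is $-b_*n^{-5/2}$, and the best probability of missing $\widehat m_{id}$ is $a_*n^{-1/2}$, up to smaller terms.
3. We construct a rule attaining each bound.
4. We find which penalties reach these orders. In the non-degenerate case, BIC has just enough penalty for the probability, and too little for the risk.

For example, for a Gaussian autoregression, estimate the order $p$ consistently. If it is odd, switch to order $p+1$ when the last coefficient of the AR$(p+1)$ fit lies in $(0,2/n)$. When the true order is odd and below the largest candidate, this rule has a smaller risk for large $n$ than a statistician who always fits the true order.

Efficient order selection for AR$(\infty)$ processes goes back to Shibata [17]; see also Ing and Wei [10]. Shao [16] studies when the loss-minimizing linear model is selected with probability tending to one. Consistency in the class (1.1) is treated in [2, 11]. Recently, Fuh and Pang [6] obtained the rates at which BIC misses the *true* model in general hidden Markov models. We know of no earlier rate for the distance between the ideal and true models in a finite family, nor of a sharp bound of this kind over all rules.

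Two other lines of work are close to ours. Hall and Marron [9] and Hall and Johnstone [8] bound the accuracy with which a loss-minimizing *bandwidth* can be estimated. Komaki [12] (see also [14]) shows that moving a fitted density by order $1/n$, orthogonally to the model, gains order $n^{-2}$ in Kullback–Leibler risk. A selection rule cannot make such a move. It can only accept one when a larger fit happens to offer it, which has probability of order $n^{-1/2}$. This explains the exponent $5/2$.

Section 2 describes the framework. Section 3 gives the assumptions and two asymptotic results on the QMLE. Section 4 contains the main theorems, Section 5 treats penalized criteria, and Section 6 gives examples. The proofs are in Section 7.

## 2. Model selection framework

### 2.1. Models, risk and estimators

Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior. A model is a linear subspace $m\subset\mathbb R^d$ of dimension $|m|\ge1$ that meets $\Theta$. We write $\theta$ for the true parameter and $\eta$ for a running one. As in [1], set
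$$\gamma(\eta,X_t)=\frac{(X_t-f^t_\eta)^2}{(M^t_\eta)^2}+\log (M^t_\eta)^2,\qquad R_\theta(\eta)=\mathbb E_\theta\,\gamma(\eta,X_0),\qquad \ell(\eta,\theta)=R_\theta(\eta)-R_\theta(\theta),$$
where $f^t_\eta$ and $M^t_\eta$ are evaluated at $(X_{t-k})_{k\ge1}$. Replacing $X_s$ by $0$ for $s\le0$ gives $\widehat\gamma(\eta,X_t)$. Let $\widehat\gamma_n=\frac1n\sum_{t=1}^n\widehat\gamma(\cdot,X_t)$. With measurable choices in case of ties,
$$\widehat\theta_m\in\operatorname*{argmin}_{\Theta\cap m}\widehat\gamma_n,\qquad \widehat m_{id}\in\operatorname*{argmin}_{m\in\mathcal M}\ell(\widehat\theta_m,\theta).$$

Fix $m^*\in\mathcal M$ and write $\widehat\theta=\widehat\theta_{m^*}$. Let $U$ be the set of $\theta\in m^*\cap\operatorname{int}\Theta$ such that every model containing $\theta$ contains $m^*$. It is open in $m^*$ and has full Lebesgue measure in $m^*\cap\operatorname{int}\Theta$. Finally, put
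$$\mathcal M^+=\{m\in\mathcal M:\ m\supset m^*,\ |m|=|m^*|+1\}.$$

### 2.2. Selection rules

A *rule* is any sequence of $\mathcal M$-valued measurable functions $\widehat m$ of $(X_1,\dots,X_n)$, possibly randomized. This includes every data-driven penalty. We measure a rule by
$$\Pi_n(\widehat m,\theta)=\mathbb P_\theta(\widehat m\ne\widehat m_{id}),\qquad \mathcal E_n(\widehat m,\theta)=\mathbb E_\theta\big[\ell(\widehat\theta_{\widehat m},\theta)-\ell(\widehat\theta_{m^*},\theta)\big].$$
For large $n$, $\mathcal E_n$ is the remainder in (1.2).

## 3. Asymptotic behavior of the QMLE

### 3.1. Notations and main assumptions

We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for Euclidean norms, and $A[h,h']$ for the value of a multilinear form. Set $q=150+d$ and $r=7q$. These values are not optimized.

**Assumption H0.** The $\xi_t$ are i.i.d. $\mathcal N(0,1)$.

**Assumption H1.** The maps $\eta\mapsto f_\eta(x)$ and $\eta\mapsto M_\eta(x)$ are $C^4$ on $\Theta$, and $\inf_{\eta,x}M_\eta(x)>0$. There is $\rho<1$ such that $f$, $M$ and their $\eta$-derivatives of order at most four, denoted generically by $\Psi$, satisfy
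$$\sup_\eta|\Psi_\eta(0)|<\infty,\qquad \sup_\eta|\Psi_\eta(x)-\Psi_\eta(x')|\le C\sum_{k\ge1}\rho^k|x_k-x_k'|.$$

**Assumption H2.** The functions $f_\theta$ and $M_\theta$ have Lipschitz coefficients $\alpha_k(\theta),\beta_k(\theta)\le C\rho^k$ in their $k$-th argument, with $\sup_\theta\sum_k(\alpha_k(\theta)+\|\xi_0\|_r\beta_k(\theta))<1$.

**Assumption H3.** For $\theta\in\Theta$, the matrix $I(\theta)=\frac12\partial^2R_\theta(\theta)$ is positive definite, and $\ell(\eta,\theta)>0$ for $\eta\neq\theta$.

H2 is the contraction condition of [1], with a larger $r$. By [4], it gives a stationary causal solution $X^\theta$ in $L^r$. The value of $r$ is irrelevant when $M_\theta$ does not depend on the past; otherwise it restricts the size of the volatility coefficients. The inverse-Hessian assumption A4 of [1] is not needed.

Write $I=I(\theta)$ and $R'''=\partial^3R_\theta(\theta)$. Define
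$$s_t=-\tfrac12\partial\gamma(\theta,X_t),\qquad \zeta_t=\big(s_t,\ \partial^2\gamma(\theta,X_t)-2I\big),\qquad Z_n=(S_n,W_n)=\frac1{\sqrt n}\sum_{t=1}^n\widehat\zeta_t,$$
where $\widehat\zeta_t$ uses $\widehat\gamma$ in place of $\gamma$. Let $Z=(S,W)$ be centered Gaussian with the long-run covariance of $(\zeta_t)$. Under H0, the $s_t$ are martingale differences with variance $I$, so $\operatorname{Var}S=I$. Put $\Gamma[h]=\mathbb E[(S\cdot h)W]$.

Let $e\in m^*$ solve $I[e,h]=S\cdot h$ for all $h\in m^*$, and define $e_n$ from $S_n$ in the same way. The law of $e$ is the limit law of $\sqrt n(\widehat\theta-\theta)$.

For $m\in\mathcal M^+$, let $v_m=v_m(\theta)\in m$ be $I$-orthogonal to $m^*$, with $I[v_m,v_m]=1$, pointing to a fixed side of $m^*$. Define
$$A_m=W-\Gamma[e]-(S\cdot v_m)\,\Gamma[v_m].$$
This is the residual of $W$ after regression on the scores of $m$, so $A_m$, $e$ and $S\cdot v_m$ are independent. The key random variable is
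$$Q_m=\Phi_m(\theta;A_m,e),\qquad \Phi_m(\theta;A,e)=A[e,v_m]+\Gamma[e][e,v_m]+\tfrac12R'''[e,e,v_m].\tag{3.1}$$
Let $\kappa_m(\theta)=\mathbb EQ_m$. For fixed $A$, let $\mu_m(\theta,A)$ be the median of $\Phi_m(\theta;A,e)$. It is unique, because the law of a polynomial in $e$ has connected support. For independent observations, $\kappa_m$ is a component of the mixture mean curvature that appears in [12].

We use the statistics
$$y_{n,m}=n\,I(\widehat\theta)\big[\widehat\theta_m-\widehat\theta,\ v_m(\widehat\theta)\big],\qquad \widehat A_n=\sqrt n\big(\partial^2\widehat\gamma_n(\widehat\theta)-2I(\widehat\theta)\big).$$
The second is the approximate ancillary statistic of Efron and Hinkley [5].

### 3.2. An expansion and a local limit theorem

Set $\varepsilon=1/50$ and
$$\Omega_n=\Big\{\sup_{\Theta}|\partial^j\widehat\gamma_n-\partial^jR_\theta|\le n^{\varepsilon-1/2},\ j=0,\dots,3\Big\},\qquad D_{n,m}=n^2\big(\ell(\widehat\theta_m,\theta)-\ell(\widehat\theta,\theta)\big).$$
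For $m\supsetneq m^*$, let $(v_i)$ be an $I$-orthonormal basis of the $I$-orthogonal complement of $m^*$ in $m$. When $m\in\mathcal M^+$, take the basis $v_m$. Put
$$x_{n,m}=(\sqrt n\,S_n\cdot v_i)_i,\qquad Q_{n,m}=\big(W_n[e_n,v_i]+\tfrac12R'''[e_n,e_n,v_i]\big)_i.$$

**Proposition 1.** *Assume H0–H3. Uniformly on compact subsets of $U$, $\mathbb P_\theta(\Omega_n^c)=O(n^{-3})$, and the following hold on $\Omega_n$ for large $n$.*

1. *If $m\not\supset m^*$, then $D_{n,m}\ge cn^2$ and $\widehat\gamma_n(\widehat\theta_m)-\widehat\gamma_n(\widehat\theta)\ge c$, for some $c>0$.*
2. *$\sqrt n(\widehat\theta-\theta)=e_n+O(n^{2\varepsilon-1/2})$ and $\widehat A_n=W_n-\Gamma[e_n]+o(1+|Z_n|)$.*
3. *If $m\supsetneq m^*$, then*
$$D_{n,m}=|x_{n,m}|^2-\tfrac14|Q_{n,m}|^2+O\big(n^{-2/5}(1+|x_{n,m}|^2)\big).$$
*Both $D_{n,m}/n$ and $n(\widehat\gamma_n(\widehat\theta)-\widehat\gamma_n(\widehat\theta_m))$ equal $|x_{n,m}|^2/n+o(1)$.*
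4. *If $m\in\mathcal M^+$, then $y_{n,m}=x_{n,m}-\frac12Q_{n,m}+O(n^{-2/5}(1+|x_{n,m}|))$.*

Thus a larger model has a smaller loss only when its unnormalized score, typically of size $\sqrt n$, is of size one. The next result describes this rare event.

**Proposition 2.** *Assume H0–H3. Let $I[v,v]=1$, $x_n=\sqrt n\,S_n\cdot v$ and $B>0$.*

1. *Uniformly in $v$, in $T\ge0$ and on compact subsets of $U$,*
$$\sqrt n\,\mathbb E_\theta\Big[(1+|Z_n|)^4;\ \Omega_n,\ |x_n|\le B(1+|Z_n|^2),\ |Z_n|\ge T\Big]\le\frac C{1+T}+Cn^{-1/50}.$$
2. *For $\theta\in U$, the measures $\sqrt{2\pi n}\,\mathrm{Law}(x_n,Z_n)$ converge vaguely to $\mathrm{Lebesgue}\otimes\mathrm{Law}(Z\mid S\cdot v=0)$.*

## 4. The limits of efficient model selection

With sums over $m\in\mathcal M^+$, define
$$a_{id}=\sum_m\frac{\mathbb E|Q_m|}{\sqrt{2\pi}},\qquad a_*=\sum_m\frac{\mathbb E|Q_m-\mu_m(\theta,A_m)|}{\sqrt{2\pi}},$$
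$$b_{id}=\sum_m\frac{\mathbb E|Q_m|^3}{6\sqrt{2\pi}},\qquad b_*=\sum_m\frac{|\mathbb EQ_m|^3}{6\sqrt{2\pi}}.$$
Call $\theta$ *non-degenerate* if some $Q_m$ is not almost surely zero. Given $A_m$, the variable $Q_m$ is a polynomial in $e$ that vanishes at $0$. Hence non-degeneracy implies $a_*>0$ and, by Jensen's inequality, $b_*<b_{id}$.

We first describe the ideal model.

**Theorem 4.1.** *Under H0–H3, for every $\theta\in U$,*
$$\sqrt n\,\mathbb P_\theta(\widehat m_{id}\ne m^*)\to a_{id},\qquad n^{5/2}\,\mathbb E_\theta\Big[\ell(\widehat\theta_{m^*},\theta)-\min_{m\in\mathcal M}\ell(\widehat\theta_m,\theta)\Big]\to b_{id}.$$

The main result is the following lower bound.

**Theorem 4.2.** *Under H0–H3, for every rule $\widehat m$ and Lebesgue-almost every $\theta\in U$,*
$$\limsup_{n\to\infty}\sqrt n\,\Pi_n(\widehat m,\theta)\ge a_*(\theta),\qquad \limsup_{n\to\infty}n^{5/2}\,\mathcal E_n(\widehat m,\theta)\ge-b_*(\theta).$$
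*Consequently,*
$$\limsup_{n\to\infty}n^{5/2}\,\mathbb E_\theta\Big[\ell(\widehat\theta_{\widehat m},\theta)-\min_{m\in\mathcal M}\ell(\widehat\theta_m,\theta)\Big]\ge b_{id}(\theta)-b_*(\theta).$$
*The same holds along any fixed subsequence of sample sizes.*

The rule is allowed to know $m^*$. As in Le Cam's theorem on superefficiency [13], an exceptional null set is unavoidable: for a fixed $\theta_0$, the rule $\operatorname{argmin}_m\ell(\widehat\theta_m,\theta_0)$ is ideal at $\theta_0$.

Both bounds are attained by two-step rules.

- Let $\check m$ minimize $\widehat\gamma_n(\widehat\theta_m)+|m|/\sqrt n$.
- With $\check m$ in the role of $m^*$, return the first $m\in\mathcal M^+$ such that $y_{n,m}$ lies strictly between $0$ and a threshold $\widehat\tau_m$. If there is none, return $\check m$.

Call this rule $\widehat m_\kappa$ when $\widehat\tau_m=\kappa_m(\widehat\theta)$, and $\widehat m_\mu$ when $\widehat\tau_m=\mu_m(\widehat\theta,\widehat A_n)$. Neither uses the true model or the true parameter.

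**Theorem 4.3.** *Under H0–H3, for every $m^*\in\mathcal M$ and every $\theta\in U$,*
$$\sqrt n\,\Pi_n(\widehat m_\mu,\theta)\to a_*(\theta),\qquad n^{5/2}\,\mathcal E_n(\widehat m_\kappa,\theta)\to-b_*(\theta).$$

**Remark 1.** Like (1.2), these results are pointwise in $\theta$. They do not remove the conflict between consistency and minimax risk [19], and the gain over $m^*$ is very small. They do not cover non-Gaussian noise, boundary parameters such as vanishing GARCH coefficients, or ARMA families with common roots.

## 5. Consequences for penalized criteria

Let $\widehat m_{\rm pen}$ minimize $\widehat\gamma_n(\widehat\theta_m)+\mathrm{pen}(m)$. Suppose that, for a deterministic sequence $\lambda_n\to\infty$ with $\lambda_n=o(n)$,
$$\max_m\big|n\,\mathrm{pen}(m)-\lambda_n|m|\big|\le C\quad\text{outside an event of probability }O(n^{-3}).\tag{5.1}$$
BIC satisfies (5.1) with $\lambda_n=\log n$. The criteria KC and KC′ of [1] add a log-determinant of the Hessian to BIC, and KC′ also adds a constant depending on $m$. They satisfy (5.1) with $\lambda_n=\log n$ if, in each model, $R_\theta$ has a unique minimizer at which its Hessian on $m$ is positive definite. Indeed, the log-determinants are then bounded on $\Omega_n$.

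**Proposition 3.** *Assume H0–H3, (5.1), $\theta\in U$ and $\mathcal M^+\neq\emptyset$. Up to additive errors $O(n^{-3})$,*
$$\mathbb P_\theta(\widehat m_{\rm pen}\ne m^*)\asymp\lambda_n^{-1/2}e^{-\lambda_n/2},\qquad \mathcal E_n(\widehat m_{\rm pen},\theta)\asymp n^{-1}\lambda_n^{1/2}e^{-\lambda_n/2}.$$

This is the familiar chi-square tail rate (compare [6]). What is new is its comparison with Section 4.

**Corollary 1.** *Under the assumptions of Proposition 3:*

1. *$\Pi_n(\widehat m_{\rm pen},\theta)=O(n^{-1/2})$ if and only if $\lambda_n\ge\log n-\log\log n-O(1)$.*
2. *$\mathbb E_\theta[\ell(\widehat\theta_{\widehat m_{\rm pen}},\theta)-\min_m\ell(\widehat\theta_m,\theta)]=O(n^{-5/2})$ if and only if $\lambda_n\ge3\log n+\log\log n-O(1)$.*
3. *If $\lambda_n=\log n$, then $\sqrt n\,\Pi_n\to a_{id}$ and $\mathcal E_n\asymp n^{-3/2}\sqrt{\log n}$.*

In the non-degenerate case, the BIC constant is therefore the smallest $c$ for which the penalty $c|m|\log n/n$ finds the ideal model at the optimal rate. The optimal rate for the risk requires $c>3$.

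## 6. Examples of computations of the constants

**1/ Autoregressions.** Let $X_t=\sum_{j=1}^P\phi_jX_{t-j}+\sigma\xi_t$ and $\theta=(\phi,\sigma^2)$. Take $\Theta=\{\sum|\phi_j|\le c\}\times[\sigma_-^2,\sigma_+^2]$ with $0<c<1$ and $0<\sigma_-<\sigma_+$. Then H0–H3 hold. Let $\mathcal M$ consist of the orders $0,\dots,P$, and let the true order be $p<P$. We show that
$$Q_m\ \overset{\mathcal D}{=}\ 2\big(\chi^2_{\lceil p/2\rceil}-\chi^2_{\lfloor p/2\rfloor}\big),\tag{6.1}$$
with independent chi-square variables, and that $Q_m$ is independent of $A_m$.

The only model in $\mathcal M^+$ is AR$(p+1)$. The vector $v_m$ lists the coefficients of the backward residual
$$B_t=X_{t-p-1}-\sum_{j=1}^p\phi_jX_{t-p-1+j},$$
which has variance $\sigma^2$ and is orthogonal to $X_{t-1},\dots,X_{t-p}$. In particular, $y_{n,m}=n\widehat\phi_{p+1}$, where $\widehat\phi_{p+1}$ is the last coefficient of the AR$(p+1)$ fit. By this orthogonality, $\partial R_\theta\cdot v_m$ vanishes on $m^*$, so $R'''[e,e,v_m]=0$.

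For $h=(\delta,h_0)\in m^*$,
$$\partial^2\gamma(\theta,X_t)[h,v_m]=\frac2{\sigma^2}\sum_{i=1}^p\delta_iX_{t-i}B_t+\frac{2h_0}{\sigma^2}\,s_t\cdot v_m.$$
The sums $\sum_tX_{t-i}B_t$ and $\sum_t\sigma\xi_tX_{t-(p+1-i)}$ are the same combination of lagged products, up to boundary terms. Therefore
$$W[h,v_m]=2\sum_{i=1}^p\delta_iS_{p+1-i}+\frac{2h_0}{\sigma^2}\,S\cdot v_m.$$
This is a linear function of the scores of $m$, so $A_m[h,v_m]=0$.

Let $I_p$ be the information matrix of $(\phi_1,\dots,\phi_p)$, and let $J$ reverse the order of $p$ coordinates. Writing $e=(\delta,e_0)$, we get $Q_m=2\delta^\top JI_p\delta$ with $\delta\sim\mathcal N(0,I_p^{-1})$. Since $I_p$ is symmetric Toeplitz, it commutes with $J$. The matrix $J$ has $\lceil p/2\rceil$ eigenvalues $1$ and $\lfloor p/2\rfloor$ eigenvalues $-1$, which proves (6.1).

Every $p\ge1$ is thus non-degenerate, and there are two cases.

- If $p$ is even, $Q_m$ is symmetric. Then $b_*=0$ and $a_*=a_{id}$, so BIC attains the exact optimal constant for $\Pi_n$.
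- If $p$ is odd, $\kappa_m=2$ and the median of $Q_m$ is positive. Then $b_*=4/(3\sqrt{2\pi})$ and $a_*<a_{id}$. The rule $\widehat m_\kappa$ is the one described in the introduction.

| $p$ | $a_{id}$ | $a_*$ | $b_{id}$ | $b_*$ |
|---|---|---|---|---|
| 1 | 0.798 | 0.684 | 7.98 | 0.532 |
| 2 | 1.016 | 1.016 | 10.84 | 0 |

**2/ A degenerate case.** For i.i.d. $\mathcal N(\nu,\sigma^2)$ observations and $m^*=\{\nu=0\}$, the variable $W[h,v_m]$ is proportional to $S\cdot v_m$ for $h\in m^*$, and $R'''[e,e,v_m]=0$. Hence $Q_m=0$ and all four constants vanish.

## 7. Proofs

Constants are uniform on compact subsets of $U$, and $\rho<1$ may increase from line to line. Let $\mathcal F_t=\sigma(\xi_s,s\le t)$.

### 7.1. Proofs of Section 3

**Lemma 1.** *Let $g_t$ be a partial derivative of order at most four of $\gamma(\eta,X_t)$. Let $\widehat g_t$ be the same derivative of $\widehat\gamma$, and $g_t^L=\mathbb E[g_t\mid\xi_{t-L+1},\dots,\xi_t]$. Uniformly in $\theta,\eta\in\Theta$ and finite $J\subset\mathbb Z$,*
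$$\|g_t\|_q\le C,\quad\|g_t-\widehat g_t\|_q\le C\rho^t,\quad\|g_t-g_t^L\|_q\le C\rho^L,\quad\Big\|\sum_{t\in J}(g_t-\mathbb Eg_t)\Big\|_q\le C|J|^{1/2}.\tag{7.1}$$
*Moreover, $\|X^\theta_0-X^\eta_0\|_r\le C|\theta-\eta|$. The derivatives $\partial^jR_\theta(\eta)$, $j\le4$, and $\Gamma$ are continuous in the parameters, and $I(\cdot)$ is $C^1$ with*
$$2\,\partial I(\theta)[h]=R'''[h]+\Gamma[h].\tag{7.2}$$

*Proof.* Put $c_k=\alpha_k(\theta)+\|\xi_0\|_r\beta_k(\theta)$. Minkowski's inequality in (1.1) gives
$$\|X_0^\theta\|_r\le C,\qquad \Big(1-\sum_kc_k\Big)\|X_0^\theta-X_0^\eta\|_r\le C|\theta-\eta|.$$

Choose $\rho$ so close to $1$ that $\sum_kc_k\rho^{-k}\le1$ for all $\theta$. Let $X,X'$ solve (1.1) for $t\ge1$ with the same parameter and noise, from pasts independent of that noise. By induction,
$$\|X_t-X_t'\|_r\le\rho^t\sup_{s\le0}\|X_s-X_s'\|_r.\tag{7.3}$$

View $g_t$ as a function of $x=(X_{t-k})_{k\ge0}$, and set $|x|_\rho=\sum_k\rho^k|x_k|$. Apart from $\log M^2$ at order zero, $g$ is a sum of terms, each a power of $1/M$ times at most six Lipschitz factors. Hence, uniformly in $\eta$,
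$$|g(x)|\le C(1+|x|_\rho)^6,\qquad|g(x)-g(x')|\le C|x-x'|_\rho\,(1+|x|_\rho+|x'|_\rho)^6.\tag{7.4}$$
Since $r=7q$, Hölder's inequality and (7.3) give the first three bounds of (7.1), and the continuity of $\partial^jR_\theta(\eta)$.

They also show that $\mathbb E[g_t|\mathcal F_{t-k}]-\mathbb E[g_t|\mathcal F_{t-k-1}]$ has $L^q$ norm at most $C\rho^k$. For fixed $k$, these are martingale differences in $t$. Burkholder's inequality, summed over $k$, gives the last bound.

For (7.2), fix $\eta$ and take $g=\partial^2\gamma(\eta,\cdot)$. Start the process at time $-L+1$ from a zero past. Its log-density up to time $0$ is then exactly $-\frac12\sum_t\gamma(\theta,X_t)$ plus a constant. All the moments involved are bounded in $\theta$, so we may differentiate under the integral:
$$\partial_\theta\,\mathbb E_\theta g_0=\sum_{t=-L+1}^0\operatorname{Cov}(g_0,s_t).$$
By (7.3) and (7.4), the term of index $t$ is $O(\rho^{|t|})$ uniformly in $L$. As $L\to\infty$, it converges uniformly to its stationary value, and so does $\mathbb E_\theta g_0$.

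The stationary expectation is therefore $C^1$ in $\theta$, with the jointly continuous derivative $\sum_{t\le0}\operatorname{Cov}(g_0,s_t)$. At $\eta=\theta$ this equals $\Gamma$, because the terms with $t>0$ vanish. Differentiating in $\eta$ gives the term $R'''$. ∎

**Proof of Proposition 1.** Since $q>d$, Sobolev's inequality and (7.1) give
$$\Big\|\sup_\Theta|\partial^j\widehat\gamma_n-\partial^jR_\theta|\Big\|_q\le Cn^{-1/2},\qquad j\le3.$$
Hence $\mathbb P(\Omega_n^c)\le Cn^{-\varepsilon q}\le Cn^{-3}$. We now work on $\Omega_n$, where $|Z_n|\le Cn^\varepsilon$.

H3 and compactness give item 1, and show that $\widehat\theta_m\to\theta$ uniformly when $m\supset m^*$. These estimators are then interior, and their score equations give $|\widehat\theta_m-\theta|\le C|S_n|/\sqrt n$.

Put $\Delta=\widehat\theta-\theta$. For $0\le t\le1$,
$$\partial^2\widehat\gamma_n(\theta+t\Delta)=2I+n^{-1/2}W_n+tR'''[\Delta]+O(n^{2\varepsilon-1}).\tag{7.5}$$
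The score equation on $m^*$, together with (7.5) and (7.2), gives item 2.

Let $m\supsetneq m^*$, drop the indices $n,m$, and put $w=n(\widehat\theta_m-\widehat\theta)$. Integrating (7.5) and using $I[\Delta,v_i]=0$, we get
$$n\,\partial\widehat\gamma_n(\widehat\theta)\cdot v_i=-2x_i+Q_i+O(n^{3\varepsilon-1/2}).$$
The gradient vanishes along $m^*$ at $\widehat\theta$, and along $m$ at $\widehat\theta_m$. Between these points the Hessian is $2I+O(n^{\varepsilon-1/2})$. Solving for $w$ gives
$$w=\sum_i(x_i-Q_i/2)\,v_i+O\big(n^{\varepsilon-1/2}(|x|+n^{2\varepsilon})\big).\tag{7.6}$$
This proves item 4, since $I(\cdot)$ and $v_m(\cdot)$ are Lipschitz.

Both gradients vanish in the direction $\Delta$. Expanding their difference at $\widehat\theta$ and using (7.5),
$$2nI[\Delta,w]+W_n[e_n,w]+R'''[e_n,e_n,w]=O(\mathcal R),\qquad \mathcal R=n^{3\varepsilon-1/2}|w|+n^{\varepsilon-1/2}|w|^2.$$
On the other hand, Taylor's formula for $R_\theta$ gives
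$$D=2nI[\Delta,w]+\tfrac12R'''[e_n,e_n,w]+I[w,w]+O(\mathcal R).$$
Therefore
$$D=I[w,w]-W_n[e_n,w]-\tfrac12R'''[e_n,e_n,w]+O(\mathcal R).$$
Inserting (7.6) gives $D=|x|^2-|Q|^2/4+O(n^{\varepsilon-1/2}(|x|+n^{2\varepsilon})^2)$, and $5\varepsilon-1/2=-2/5$.

Finally, $n(\widehat\gamma_n(\widehat\theta)-\widehat\gamma_n(\widehat\theta_m))=n^{-1}I[w,w](1+O(n^{\varepsilon-1/2}))$. The rest of item 3 follows from $|x|\le Cn^{1/2+\varepsilon}$ and $|Q|\le Cn^{2\varepsilon}$. ∎

From now on, $L=\lceil\log^2n\rceil$, so that $\rho^L$ is smaller than every power of $n^{-1}$.

**Lemma 2.** *For each vector $a$, the variables $a\cdot Z_n$ and $a\cdot Z$ can be coupled so that $\|a\cdot Z_n-a\cdot Z\|_q\le C|a|n^{-1/5}$.*

*Proof.* We use Sakhanenko's inequality [15]: if $Y_i$ are independent and centered and $q>2$, then $\sum Y_i$ can be coupled with a centered normal variable $G$ of the same variance so that $\mathbb E|\sum Y_i-G|^q\le C_q\sum\mathbb E|Y_i|^q$.

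Take $|a|=1$. By (7.1), replacing $\widehat\zeta_t$ by $\zeta_t^L$ costs $O(n^{-1/2})$ in $L^q$. Form blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $L$. Discarding the other indices costs $O(n^{-1/4}L^{1/2})$.

The block sums are independent, and Sakhanenko's inequality couples their normalized total with a normal variable at cost $O(n^{-1/4+1/(2q)})$. The covariances of $\zeta_t$ decay geometrically, so the variance of that normal variable is $\operatorname{Var}(a\cdot Z)+O(Ln^{-1/2})$. Adjusting it costs $O(n^{-1/4}L^{1/2})$. ∎

The next lemma uses the conditioning device of Götze and Hipp [7]. No smoothness in the past observations is needed beyond H1.

**Lemma 3.** *Let $v$ and $x_n$ be as in Proposition 2, and $N=S\cdot v$. For each $T$, uniformly in $v$ and $|z|\le T$,*
$$\int_{-T}^T\big|\mathbb Ee^{iux_n+iz\cdot Z_n}-\mathbb Ee^{iu\sqrt nN+iz\cdot Z}\big|\,du\le Cn^{-2/3}.$$

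*Proof.* By Lemma 2, the range $|u|\le L/\sqrt n$ contributes $O(L^2n^{-7/10})$. On the remaining range the Gaussian term is $o(n^{-1})$. We show the same for the other term.

*Step 1: a non-lattice property.* Let primes indicate that $\xi_0$ has been replaced by an independent copy $\xi_0'$, and put
$$Y=\sum_{t\ge0}(s_t-s_t')\cdot v.$$
By (7.3) and (7.4), this series converges in $L^2$, and $Y$ depends continuously on $(\theta,v)$ in $L^2$. We claim that
$$\mathbb E[1-\cos(uY)]\ge cu^2,\qquad|u|\le T.\tag{7.7}$$

By the martingale property, $\mathbb E[Y\mid\mathcal F_0,\xi_0']=(s_0-s_0')\cdot v$, which has variance $2$. So $Y$ is not almost surely zero.

Suppose that $uY\in2\pi\mathbb Z$ almost surely, for some $u\ne0$. Let $Y(w,w')$ be the sum obtained with $\xi_0=w$ and $\xi_0'=w'$. Then
$$Y(w,w'')=Y(w,w')+Y(w',w''),\qquad \|Y(w,w')\|_2\le C|w-w'|,$$
the second relation holding on bounded sets. We have $uY(w,w')\in2\pi\mathbb Z$ almost surely for almost all $(w,w')$, and hence for all $(w,w')$ by continuity. Chebyshev's inequality gives $\mathbb P(Y(w,w')\ne0)\le C|w-w'|^2$. Dividing $[w,w']$ into $k$ equal parts and letting $k\to\infty$ shows that $Y(w,w')=0$ almost surely. This is a contradiction.

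Thus $u^{-2}\mathbb E[1-\cos(uY)]$, extended by $\mathbb EY^2/2$ at $u=0$, is positive and continuous in $(u,\theta,v)$. Compactness gives (7.7).

*Step 2: conditioning.* For $L/\sqrt n\le|u|\le T$, the phase is $u\sum_ta\cdot\widehat\zeta_t$, where $a=(v,0)+z/(u\sqrt n)$ satisfies $|a-(v,0)|\le T/L$. Replace $\widehat\zeta_t$ by $\zeta_t^L$ for $t>L$, at cost $o(n^{-1})$.

Condition on all the noise variables except $\xi_{kL}$, $2\le k<\lfloor n/L\rfloor$. The sum becomes a constant plus the conditionally independent variables
$$V_k=\sum_{t=kL}^{kL+L-1}a\cdot\zeta^L_t.$$
Let $\chi_k$ be the modulus of the conditional expectation of $e^{iuV_k}$. The $\chi_k$ with even $k$ are i.i.d. Moreover, $\mathbb E\chi_k^2=\mathbb E\cos(u(V_k-V_k'))$, where $V_k'$ uses an independent copy of $\xi_{kL}$.

After a time shift, $V_k-V_k'$ converges to $Y$ in $L^2$, uniformly. Since $|\cos ux-\cos ux'|\le u^2|x-x'|(|x|+|x'|)$, (7.7) gives $\mathbb E\chi_k^2\le1-cu^2/2$ for large $n$. The characteristic function is therefore bounded by
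$$(1-cu^2/2)^{n/(6L)}+o(n^{-1})\le e^{-cL/12}+o(n^{-1})=o(n^{-1}).\qquad∎$$

**Proof of Proposition 2.** We use band-limited test functions, as in the local limit theorems of [18, 3].

*Item 1.* Let $g\ge0$ be a Schwartz function with compactly supported Fourier transform and $g\ge1$ on $[-1,1]$. For a coordinate $i$ and integers $j,k$, Fourier inversion and Lemma 3 give
$$\mathbb P(|x_n-j|\le1,\ |Z_{n,i}-k|\le1)\le\mathbb E\big[g(\sqrt nN-j)\,g(Z_i-k)\big]+Cn^{-2/3}.$$
Use $g(Z_i-k)\le C(1+|k|)^{-8}(1+|Z_i|)^8$, and write $Z_i$ as a multiple of $N$ plus an independent normal variable. The expectation is then at most $Cn^{-1/2}(1+|k|)^{-8}$.

On the event in item 1, apply this with $i$ the largest coordinate of $Z_n$ in absolute value. Only the indices $cT-1\le|k|\le Cn^\varepsilon$ and $|j|\le C(1+k^2)$ occur. The left side of item 1 is thus at most
$$C\sum_k(1+|k|)^6\big((1+|k|)^{-8}+n^{-1/6}\big)\le\frac C{1+T}+Cn^{7\varepsilon-1/6},$$
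and $7\varepsilon-1/6<-1/50$.

*Item 2.* Let $g_0>0$ be the convolution of $g$ with a normal density. For fixed $u$, the function $g_0(x)e^{iux}$ has a compactly supported Fourier transform. By Lemma 3,
$$\sqrt{2\pi n}\,\mathbb E\big[g_0(x_n)e^{iux_n+iz\cdot Z_n}\big]\to\int g_0(x)e^{iux}dx\ \cdot\ \mathbb E[e^{iz\cdot Z}\mid N=0].$$
By Lévy's theorem, the measures weighted by $g_0$ converge weakly. Dividing by $g_0$ gives the result. ∎

### 7.2. Proofs of Section 4

For $m\supsetneq m^*$, define
$$E_m=\Omega_n\cap\{|x_{n,m}|\le B(1+|Z_n|^2)\}.$$
By Proposition 1, if $B$ is large, then $D_{n,m}>0$ on $\Omega_n\setminus E_m$ and $|D_{n,m}|\le C(1+|Z_n|)^4$ on $E_m$. Also, for $m\in\mathcal M^+$ and any given $T$, we can choose $B$ so that
$$\Omega_n\cap\{|y_{n,m}|\le T(1+|Z_n|)\}\subset E_m.\tag{7.8}$$
Since $\ell$ is bounded, $\Omega_n^c$ contributes $O(n^{-1})$ to $\mathbb E|D_{n,m}|$, which is negligible below. Put $\widehat e_n=\sqrt n(\widehat\theta-\theta)$.

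**Lemma 4.** *Fix $\theta\in U$.*

1. *Let $m\in\mathcal M^+$ and $H_n=h(y_{n,m},\widehat A_n,\widehat e_n,\widehat\theta,D_{n,m})$. Assume that $|H_n|\le C(1+|Z_n|)^4\mathbf 1_{E_m}$ on $\Omega_n$. Assume also that $h$ is continuous at $(y,A_m,e,\theta,y(y-Q_m))$, almost surely for almost every $y$. Then*
$$\sqrt{2\pi n}\,\mathbb E[H_n;\Omega_n]\to\int\mathbb E\,h\big(y,A_m,e,\theta,y(y-Q_m)\big)\,dy.$$
2. *Let $\mathcal N_n$ be the union of the events $E_m$ with $|m|\ge|m^*|+2$, the events $E_m\cap E_{m'}$ with $m\ne m'$ in $\mathcal M^+$, and the events $E_m\cap\{D_{n,m}=0\}$ with $m\in\mathcal M^+$. Then $\mathbb E[(1+|Z_n|)^4;\mathcal N_n]=o(n^{-1/2})$.*

*Proof.* By Proposition 2(1), it is enough to work on $\{|x_{n,m}|+|Z_n|\le T\}$ and then let $T\to\infty$. On this set, Proposition 1 shows that the first three arguments of $h$ are, up to $o(1)$,
$$x_{n,m}-Q_{n,m}/2,\qquad W_n-\Gamma[e_n],\qquad e_n.$$
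Also $\widehat\theta=\theta+o(1)$, $D_{n,m}=y_{n,m}(y_{n,m}-Q_{n,m})+o(1)$ and $Q_{n,m}=\Phi_m(\theta;W_n-\Gamma[e_n],e_n)$.

Given $S\cdot v_m=0$, the pair $(W-\Gamma[e],e)$ has the law of $(A_m,e)$. Lebesgue measure is invariant under the shift $x\mapsto x-Q/2$. Item 1 now follows from Proposition 2(2).

Item 1 handles the events $\{D_{n,m}=0\}$. Each other event in item 2 involves two non-proportional unit vectors $v,v'$ for which, when $|Z_n|\le T$, both $\sqrt nS_n\cdot v$ and $\sqrt nS_n\cdot v'$ are bounded. In particular $S_n\cdot v'=o(1)$. Given $S\cdot v=0$, the variable $S\cdot v'$ has no atom, so Proposition 2(2) gives probability $o(n^{-1/2})$. ∎

**Proof of Theorem 4.1.** On $\Omega_n\setminus\mathcal N_n$, at most one model $m\neq m^*$ has $D_{n,m}\le0$. If there is one, it belongs to $\mathcal M^+$, has $D_{n,m}<0$, and equals $\widehat m_{id}$. Otherwise $\widehat m_{id}=m^*$.

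Apply Lemma 4 to $\mathbf 1\{D_{n,m}<0\}$ and to the negative part $(D_{n,m})_-$. The result follows from
$$\int\mathbf 1\{y(y-Q)<0\}\,dy=|Q|,\qquad\int\big(y(y-Q)\big)_-dy=\frac{|Q|^3}6.\qquad∎$$

**Proof of Theorem 4.3.** By Proposition 1, $\check m=m^*$ on $\Omega_n$ for large $n$. The functions $\kappa_m$ and $\mu_m$ are continuous, by Lemma 1 and the uniqueness of the median. Also $|\widehat\tau_m|\le C(1+|Z_n|)$ on $\Omega_n$.

By (7.8), the event $F_m=\Omega_n\cap\{y_{n,m}(y_{n,m}-\widehat\tau_m)<0\}$ is contained in $E_m$. So, on $\Omega_n\setminus\mathcal N_n$, the rule returns $m$ exactly on $F_m$, and returns $m^*$ if no $F_m$ occurs.

For $\widehat m_\kappa$, Lemma 4 gives
$$\sqrt{2\pi}\,n^{5/2}\mathcal E_n\to\sum_m\int\mathbf 1\{y(y-\kappa_m)<0\}\;y(y-\mathbb EQ_m)\,dy=-\sum_m\frac{|\kappa_m|^3}6.$$

For $\widehat m_\mu$, the event $\{\widehat m_\mu\ne\widehat m_{id}\}$ coincides on $\Omega_n\setminus\mathcal N_n$ with the disjoint union of the symmetric differences $F_m\,\triangle\,\{D_{n,m}<0\}$. The set of $y$ at which $y(y-\mu)$ and $y(y-Q)$ have opposite signs has length $|Q-\mu|$. Lemma 4 gives the limit $a_*$. ∎

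The lower bound rests on the fact that no rule can predict the estimation error $\widehat e_n$, even on the rare event $E_m$. The usual Bernstein–von Mises theorem, with its $o(1)$ error, is too weak for this. The next lemma gives an $o(n^{-1/2})$ error.

**Lemma 5.** *Let $m\in\mathcal M^+$, and let $\psi_n\in\{0,1\}$ be any statistics. Let $h_0,h_1$ be continuous, compactly supported functions of $(y,A,e,\eta)$. Let $\bar h_i(y,A,\eta)$ be the average of $h_i$ over the law of $e$ at the parameter $\eta$. Put*
$$G_n(\theta)=\sqrt{2\pi n}\,\mathbb E_\theta\,h_{\psi_n}(y_{n,m},\widehat A_n,\widehat e_n,\widehat\theta),\qquad G(\theta)=\int\mathbb E\min(\bar h_0,\bar h_1)(y,A_m,\theta)\,dy.$$
*Then, on every closed cube $\mathcal C\subset U$, the $G_n$ are uniformly bounded and $\liminf_n\int_{\mathcal C}G_n\ge\int_{\mathcal C}G$.*

*Proof.* Choose $T$ so that both $h_i$ vanish for $|y|>T$, and let $O_n=\{|y_{n,m}|\le T\}$. By (7.8) and Proposition 2(1), $\mathbb P_\theta(O_n)\le Cn^{-1/2}$ on $\mathcal C$. This gives the boundedness.

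*Step 1: an exact likelihood.* Let $\mathcal D$ consist of $X_1,\dots,X_n$, the randomization of $\psi_n$, and the past noise $(\xi_t)_{t\le0}$. The law of the past noise does not depend on the parameter, and it determines $(X_t^\eta)_{t\le0}$ for each $\eta$. So the likelihood of $\mathcal D$ is proportional to $\exp\{-\frac12(n\widehat\gamma_n(\eta)+\Lambda_n(\eta))\}$, where
$$\Lambda_n(\eta)=\sum_{t=1}^n\Big[\gamma\big(\eta;X_t,\dots,X_1,X^\eta_0,X^\eta_{-1},\dots\big)-\widehat\gamma(\eta,X_t)\Big].$$
By (7.4) and Lemma 1, under $\mathbb P_\theta$,
$$\|\Lambda_n(\eta)-\Lambda_n(\theta)\|_q\le C\sum_t\min(\rho^t,|\eta-\theta|)\le C|\eta-\theta|^{1/2}.\tag{7.9}$$

*Step 2: an almost exchangeable pair.* Draw $\vartheta$ uniformly on $\mathcal C$, and then $\mathcal D$ under $\mathbb P_\vartheta$. Given these, draw $e'$ from the law of $e$ at the parameter $\widehat\theta$, and put $\vartheta'=\widehat\theta-e'/\sqrt n$. The density of $(\vartheta,\vartheta',\mathcal D)$ is
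$$p(\theta,\theta',\mathcal D)=c_n(\mathcal D)\,\mathbf 1_{\mathcal C}(\theta)\exp\Big\{-\tfrac12\Big(n\widehat\gamma_n(\theta)+\Lambda_n(\theta)+nI(\widehat\theta)[\theta'-\widehat\theta,\theta'-\widehat\theta]\Big)\Big\}.$$
Let $\mathcal S$ be the set on which $\theta,\theta'\in\mathcal C$ and
$$\Big|\log\frac{p(\theta',\theta,\mathcal D)}{p(\theta,\theta',\mathcal D)}\Big|\le n^{-1/10}.$$
This set is symmetric in $(\theta,\theta')$. We claim that $\mathbb P(O_n\setminus\mathcal S)=o(n^{-1/2})$.

Outside an event of probability $O(n^{-3})$, the event $\Omega_n$ holds and $|e'|\le n^\varepsilon$, so that $|\vartheta-\vartheta'|\le Cn^{\varepsilon-1/2}$. The part of $O_n$ on which $\vartheta$ is within this distance of the boundary of $\mathcal C$ has probability $O(n^{\varepsilon-1})$. Elsewhere $\vartheta'\in\mathcal C$, and for $\eta\in\{\vartheta,\vartheta'\}$,
$$n\big(\widehat\gamma_n(\eta)-\widehat\gamma_n(\widehat\theta)\big)=nI(\widehat\theta)[\eta-\widehat\theta,\eta-\widehat\theta]+O(n^{3\varepsilon-1/2}).$$
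The logarithm of the ratio is thus $\frac12(\Lambda_n(\vartheta)-\Lambda_n(\vartheta'))+O(n^{3\varepsilon-1/2})$.

The conditional density of $\vartheta'$ is at most $Cn^{|m^*|/2}$. By Fubini's theorem, Markov's inequality and (7.9),
$$\mathbb P\big(|\Lambda_n(\vartheta)-\Lambda_n(\vartheta')|>n^{-1/10},\ |\vartheta-\vartheta'|\le Cn^{\varepsilon-1/2}\big)\le Cn^{d\varepsilon}\big(n^{-6/25+1/10}\big)^q=O(n^{-3}).$$
This proves the claim.

*Step 3: exchanging the pair.* Let $H(\mathcal D,\theta)=h_{\psi_n}(y_{n,m},\widehat A_n,\sqrt n(\widehat\theta-\theta),\widehat\theta)$. It is bounded and vanishes outside $O_n$, an event that depends only on $\mathcal D$. Exchanging $\theta$ and $\theta'$ in the integral over $\mathcal S$ gives
$$\big|\mathbb EH(\mathcal D,\vartheta)-\mathbb EH(\mathcal D,\vartheta')\big|\le Cn^{-1/10}\,\mathbb P(O_n)+C\,\mathbb P(O_n\setminus\mathcal S)=o(n^{-1/2}).$$
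By the construction of $\vartheta'$,
$$\mathbb EH(\mathcal D,\vartheta')=\mathbb E\,\bar h_{\psi_n}(y_{n,m},\widehat A_n,\widehat\theta)\ge\mathbb E\min(\bar h_0,\bar h_1)(y_{n,m},\widehat A_n,\widehat\theta).$$
Lemma 4 at each $\theta$, and dominated convergence over $\mathcal C$, complete the proof. ∎

**Proof of Theorem 4.2.** Let $\psi_{n,m}=\mathbf 1\{\widehat m=m\}$. For each $m\in\mathcal M^+$, take functions $h_0,h_1$ as in Lemma 5, and write $G_{n,m},G_m$ for the resulting quantities.

The inequality of Lemma 5 can be summed over $m$. By boundedness, it extends from cubes to Borel subsets of a cube. The reverse Fatou lemma then gives
$$\limsup_n\sum_mG_{n,m}(\theta)\ge\sum_mG_m(\theta)\quad\text{for almost every }\theta\in U.\tag{7.10}$$

For an integer $T$, let $\chi_T(y,A,e)\in[0,1]$ be continuous, compactly supported and equal to $1$ on the ball of radius $T$. Put $g=y\,(y-\Phi_m(\eta;A,e))$. We evaluate both at $(y_{n,m},\widehat A_n,\widehat e_n,\widehat\theta)$. By Lemma 4,
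$$\mathbb E\big[\chi_T\,|D_{n,m}-g|\big]=o(n^{-1/2}).\tag{7.11}$$

*The risk.* We have $n^2\mathcal E_n=\sum_{m\ne m^*}\mathbb E[\psi_{n,m}D_{n,m}]$. For $m\notin\mathcal M^+$, Proposition 1 and Lemma 4 give $\mathbb E(D_{n,m})_-=o(n^{-1/2})$. For $m\in\mathcal M^+$,
$$\psi_{n,m}D_{n,m}\ge\psi_{n,m}\chi_TD_{n,m}-(1-\chi_T)(D_{n,m})_-.$$
By Lemma 4, $\sqrt n\,\mathbb E[(1-\chi_T)(D_{n,m})_-]$ has a limit, which tends to $0$ as $T\to\infty$.

For the first term, use (7.11), and then (7.10) with $h_0=0$ and $h_1=\chi_Tg$. Since $\mathbb E[Q_m\mid A_m]=\kappa_m$, we have $\bar h_1\to y(y-\kappa_m)$ as $T\to\infty$. Moreover, $(\bar h_1)_-\le\mathbb E[(y(y-Q_m))_-\mid A_m]$, which is integrable. Hence $G_m\to-|\kappa_m|^3/6$, which proves the bound on $\mathcal E_n$. Theorem 4.1 then gives the stated consequence.

*The probability.* Fix $T$, and choose $B$ so that $\chi_T$ vanishes on $\Omega_n\setminus E_m$. On $\Omega_n\setminus\mathcal N_n$, the events $E_m$ are disjoint, and so
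$$\mathbf 1\{\widehat m\ne\widehat m_{id}\}\ge\sum_{m\in\mathcal M^+}\chi_T\,\big|\psi_{n,m}-\mathbf 1\{D_{n,m}<0\}\big|.$$
Each term is at least
$$\chi_T\big[\psi_{n,m}\min(1,T(D_{n,m})_+)+(1-\psi_{n,m})\min(1,T(D_{n,m})_-)\big].$$
Use (7.11), and then (7.10) with $h_1=\chi_T\min(1,Tg_+)$ and $h_0=\chi_T\min(1,Tg_-)$. By Fatou's lemma,
$$\liminf_{T\to\infty}G_m\ge\mathbb E\int\min\big(\mathbb P(Q_m<y\mid A_m),\,\mathbb P(Q_m>y\mid A_m)\big)\,dy=\mathbb E|Q_m-\mu_m(\theta,A_m)|.$$
This proves the bound on $\Pi_n$.

Only countably many null sets have been excluded, and the whole argument applies along any subsequence. ∎

### 7.3. Proofs of Section 5

**Proof of Proposition 3.** We work on the intersection of $\Omega_n$ with the event in (5.1). Its complement contributes $O(n^{-3})$ to both quantities.

Since $\lambda_n=o(n)$, only models containing $m^*$ can be selected. For $m\supsetneq m^*$, put $K_m=|x_{n,m}|^2/n\le Cn^{2\varepsilon}$. Proposition 1 gives three facts:

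- Selecting $m$ requires $K_m\ge(|m|-|m^*|)\lambda_n-C$.
- If $K_m>\lambda_n+C$ for some $m\in\mathcal M^+$, then $m^*$ is not selected.
- Selecting $m$ increases the loss by $(K_m+o(1))/n$.

By Lemma 2 and Markov's inequality, for $I[v,v]=1$, the variable $S_n\cdot v$ can be coupled within $n^{-1/10}$ of a standard normal variable, outside an event of probability $O(n^{-15})$. Hence, for $m\in\mathcal M^+$ and $1\le z\le Cn^{2\varepsilon}$,
$$\mathbb P(K_m>z)\asymp z^{-1/2}e^{-z/2}\quad\text{up to }O(n^{-15}).$$
For larger models, a finite net of the unit sphere gives $\mathbb P(K_m>z)\le Ce^{-2z/5}+O(n^{-15})$. This is negligible at $z=2\lambda_n-C$.

These bounds give the estimate for the probability. Integrating them up to $Cn^{2\varepsilon}$ gives the estimate for $\mathcal E_n$. If $\lambda_n$ lies beyond this range, both statements reduce to the $O(n^{-3})$ error. ∎

**Proof of Corollary 1.** By Theorem 4.1,
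$$\big|\Pi_n(\widehat m_{\rm pen},\theta)-\mathbb P(\widehat m_{\rm pen}\ne m^*)\big|\le\mathbb P(\widehat m_{id}\ne m^*)=O(n^{-1/2}),$$
and the expectation in item 2 equals $\mathcal E_n+O(n^{-5/2})$. By Proposition 3, the two properties are equivalent to
$$\lambda_n+\log\lambda_n\ge\log n-O(1)\qquad\text{and}\qquad\lambda_n-\log\lambda_n\ge3\log n-O(1),$$
respectively. These are the stated conditions. For $\lambda_n=\log n$, we have $\mathbb P(\widehat m_{\rm pen}\ne m^*)\asymp(n\log n)^{-1/2}=o(n^{-1/2})$, and item 3 follows from Theorem 4.1 and Proposition 3. ∎

## References

[1] Bardet, J.-M., Kare, K. and Kengne, W. (2021). Efficient and consistent data-driven model selection for time series. arXiv:2110.09785. (Statement numbers refer to this preprint.)

[2] Bardet, J.-M., Kamila, K. and Kengne, W. (2020). Consistent model selection criteria and goodness-of-fit test for common time series models. *Electron. J. Stat.* 14.

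[3] Breiman, L. (1968). *Probability*. Addison-Wesley.

[4] Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. *Stochastic Process. Appl.* 118.

[5] Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* 65.

[6] Fuh, C.-D. and Pang, T. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

[7] Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64.

[8] Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. B* 54.

[9] Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74.

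[10] Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33.

[11] Kengne, W. (2021). Strongly consistent model selection for general causal time series. *Statist. Probab. Lett.* 171.

[12] Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* 83.

[13] Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.

[14] Okudo, M. and Komaki, F. Bayes extended estimators for curved exponential families. arXiv:1906.07514.

[15] Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* 5.

[16] Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* 7.

[17] Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8.

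[18] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.

[19] Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* 92.
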